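# Doses, samples and individuals: exact limits of model-X inference on weak individual effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization tests can bound the number of individuals who do not benefit from a treatment, but with a binary treatment these bounds become vacuous when the effects are small compared with the noise. We determine what can be learned from a treatment with $k$ levels. The setting is a partially linear model with an arbitrary intercept and slope for each individual, and a known, bounded treatment distribution with overlap. We construct confidence bounds that are valid in finite samples, simultaneously for all subgroups.

Suppose further that the individuals are drawn from a population with finite moments and a regular baseline density, that the effects are of order $s\to0$, and that $n\asymp s^{-\gamma}$, where $\gamma>0$ is not a multiple of 4. Our bounds then attain the Chebyshev–Markov–Stieltjes bounds given by the first $2r$ conditional moments of the effects, where
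$$r=\min\{\lfloor (k-1)/2\rfloor,\ \lfloor\gamma/4\rfloor\},$$
and no valid method does better. This yields the limiting width of the best confidence band for the distribution of individual effects. It also yields, at all but one nominal level, the largest fraction of individuals that can be discovered while controlling the false discovery proportion. With several treatments, under conditional independence and non-degeneracy assumptions, the exact limits are governed by the de Boor–Ron interpolation space of the design.

## 1 Introduction

### 1.1 Background and motivation

Model-X methods [2] use the known distribution of a variable to test whether it is associated with an outcome. Sesia and Sun [1] asked for whom the variable matters, and by how much. Their selective knockoff filter reports subgroups in which an association is present. Their quantile conditional randomization test bounds quantiles of the individual effects of a binary treatment.

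Neither method can establish that a weak effect is widely shared. A subgroup may be correctly reported although few of its members respond. The share that responds, called *homogeneity* in [1], is measured there in simulations but is not controlled. The quantile test faces an identification barrier: two nearly equal outcome distributions are compatible both with a small effect on everyone and with a larger effect on very few. Yet weak effects are typical of model-X applications, in which many variables each explain little of the outcome.

Extending the quantile test to non-binary treatments is proposed as future work in [1]. We show that this changes what is possible, and we find the new limits exactly.

### 1.2 Preview of our contributions and related work

First, we construct a finite-sample confidence set for the entire vector of individual effects (Theorem 1). It places no restriction on the individual intercepts or slopes.

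Second, we prove that this single set is asymptotically optimal for weak effects, under the sampling conditions of Assumption 1 (Theorem 2). The table shows the result for $n\asymp s^{-\gamma}$, where $s$ is the scale of the effects. Each entry is the number of conditional moments that determines the best possible bound. Zero means that no positive fraction of the individuals can be shown to respond.

| | $0<\gamma<4$ | $4<\gamma<8$ | $8<\gamma<12$ | $12<\gamma<16$ |
|---|---|---|---|---|
| 2 doses | 0 | 0 | 0 | 0 |
| 3 or 4 doses | 0 | 2 | 2 | 2 |
| 5 or 6 doses | 0 | 2 | 4 | 4 |
| 7 or more doses | 0 | 2 | 4 | 6 |

An average effect is detectable once $n\gg s^{-2}$. Inference about individuals starts at the square of that sample size and needs a third dose. A fourth dose does not improve the limit, while a fifth can. For finitely many doses, the limits in the table are also reached by a method whose validity needs only concave responses (Theorem 3).

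Third, we consider several treatments (Theorem 4). At polynomial sample sizes, every design supported on an ellipsoid gives vacuous bounds, and this includes every fixed design with binary treatments. Adding a center point makes the bounds exact for effects determined by the covariates, once $n\gg s^{-4}$.

Randomization inference for quantiles of individual effects originates with [3] and has been developed in [1, 4, 5]. The strongest result we know is that of Du and Li [5], whose bands for two-arm experiments attain the sharp bounds of Makarov [6, 7]. Individual discoveries with a binary treatment are studied in [8], and bounds using intermediate doses under monotone response in [9].

Our model is a random coefficient regression [10, 11]. Hermann and Holzmann [12, Proposition 2] show that $k$ support points identify the mixed moments of the coefficients up to order $k-1$. The identification of average effects conditional on the outcome goes back to [13]. These results exhibit quantities that can be learned. We localize the moments to each value of the baseline outcome and covariates, and we prove that in the limit no other information can improve the resulting bounds.

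Thresholds at which successive moments become visible are familiar in mixture and alignment problems with independent noise [14, 15]. Moment matching alone does not give our converse, because effects that are independent of the noise can be recovered from two doses by deconvolution. We instead perturb the dependence between effects and baselines, in the spirit of the functions with vanishing projections used in tomography [16]. We also use classical moment theory [17, 18] and the least interpolation space of [19].

### 1.3 Basic notation and setup

Each individual $i\in[n]$ has observed covariates $Z^i\in\mathbb R^d$, an unknown baseline $g^i\in\mathbb R$ and an unknown effect $\tau^i\in\mathbb R^p$. These are arbitrary constants, and we call their collection a *finite population*. We observe a treatment $X^i\in\mathbb R^p$ and the outcome
$$Y^i=g^i+\langle\tau^i,X^i\rangle. \tag{1}$$
This is the partially linear model of [1], without the restriction to one binary treatment.

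The $X^i$ are independent, with known laws $\pi(x\mid Z^i)\,\mu(dx)$. Here $\mu$ is a probability measure whose support $D$, the *design*, is compact and not contained in a hyperplane. We assume overlap, meaning $\pi\ge\pi_0>0$. The quantities $p,d,\mu,\pi$ and the level $\alpha\in(0,1)$ do not vary with $n$.

For $S\subseteq[n]$ and a closed set $B\subseteq\mathbb R^p$, the target of inference is
$$N(S,B)=\#\{i\in S:\tau^i\in B\}.$$
The choice $B=\{0\}$ counts the unaffected members of $S$. The choice $S=[n]$ and $B=(-\infty,c]$ gives the distribution function of the effects, and hence their quantiles.

**Definition 1.** A procedure that outputs a set $\tilde S\subseteq[n]$ and a number $\tilde N$, possibly using independent randomness, is *valid for $B$* if $\mathbb P[N(\tilde S,B)\le\tilde N]\ge1-\alpha$ for every finite population.

## 2 Individual effects of non-binary treatments

### 2.1 The moments visible to a design

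Let $\mathcal W_j$ be the space of polynomial functions on $D$ of degree at most $j$ that are orthogonal in $L^2(\mu)$ to all polynomials of degree less than $j$. For $w\in\mathcal W_j$, define $P_w(t)=\int w(x)\langle t,x\rangle^j\mu(dx)$. Orthogonality gives
$$\int w(x)\,(a+\langle t,x\rangle)^j\,\mu(dx)=P_w(t)\qquad\text{for every }a\in\mathbb R. \tag{2}$$
Thus a weighted power of the outcome measures a polynomial in the effect, whatever the baseline. Put
$$\Pi_j=\{P_w:w\in\mathcal W_j\},\qquad \Pi_{\le m}=\Pi_0+\dots+\Pi_m .$$

The space $\Pi_{\le1}$ consists of all affine functions. If $p=1$ and $|D|=k\le\infty$, then $\Pi_{\le m}$ consists of all polynomials of degree at most $\min(m,k-1)$. For finite $D$, the sum of all the $\Pi_j$ is spanned by the lowest-order Taylor terms of linear combinations of $e^{\langle t,x\rangle}$, $x\in D$. This is the least interpolation space of de Boor and Ron [19].

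### 2.2 A moment conditional randomization test

Fix a countable family $\mathcal F$ of continuous functions $f:\mathbb R\times\mathbb R^d\to[0,1]$ consisting of:

- the constant 1;
- a uniformly dense subset of the $[0,1]$-valued functions in $C_0(\mathbb R^{1+d})$;
- a uniformly dense subset of the $[0,1]$-valued functions in $C_0(\mathbb R^d)$, viewed as functions of $z$ alone.

Enumerate by $l=1,2,\dots$ the triples $(j,w,f)$ with $j\ge1$, $f\in\mathcal F$, and $w$ in a fixed basis of $\mathcal W_j$ scaled so that $\max_D|w|=1$. For the $l$-th triple, set
$$h_l(y,z)=j\int_0^y(y-v)^{j-1}f(v,z)\,dv,\qquad M_l=\sum_{i=1}^n\frac{w(X^i)\,h_l(Y^i,Z^i)}{\pi(X^i\mid Z^i)}.$$
Then $\partial_y^jh_l=j!\,f$, $|h_l|\le|y|^j$ and $|\partial_yh_l|\le j|y|^{j-1}$.

The sharp hypothesis $\boldsymbol\tau=\boldsymbol\delta$ determines every individual's response to every dose. Under it, the $i$-th summand of $M_l$ has expectation
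$$e_l^i(\boldsymbol\delta)=\int w(x)\,h_l\big(Y^i+\langle\delta^i,x-X^i\rangle,\ Z^i\big)\,\mu(dx).$$

To calibrate the test, choose $b,\kappa\in(0,1]$ such that, for every affine function $\ell$ and every $z$,
$$\mathbb P\big[\,|\ell(X)|\ge b\max_D|\ell|\ \big|\ Z=z\big]\ge\kappa. \tag{3}$$
Such constants exist. By equivalence of norms, $\int\ell^2d\mu\ge c_0\max_D\ell^2$ for some $c_0>0$, so $b^2=c_0/2$ and $\kappa=\pi_0c_0/2$ suffice. Define
$$K=\Big\lceil\frac2\kappa\log\frac2\alpha\Big\rceil,\qquad \rho_l=\frac1{\pi_0}\Big(\sqrt K+\frac2{b^{j}}\sqrt{\frac{l(l+1)}{\alpha\kappa}}\Big)\Big(\sum_{i=1}^n|Y^i|^{2j}\Big)^{1/2}.$$

The moment conditional randomization test (MCRT) accepts $\boldsymbol\delta$ if there is a set $J\subseteq[n]$ with $|J|\ge n-K$ such that
$$\Big|M_l-\sum_{i\in J}e^i_l(\boldsymbol\delta)\Big|\le\rho_l\qquad\text{for all }l. \tag{4}$$
Let $\hat{\mathcal C}$ be the set of accepted vectors, and put
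$$\hat N(S,B)=\max_{\boldsymbol\delta\in\hat{\mathcal C}}\#\{i\in S:\delta^i\in B\},$$
with $\hat N=0$ if $\hat{\mathcal C}$ is empty.

**Theorem 1.** *In the setup of Section 1.3, $\mathbb P[\boldsymbol\tau\in\hat{\mathcal C}]\ge1-\alpha$ for every finite population. Consequently, with probability at least $1-\alpha$, we have $N(S,B)\le\hat N(S,B)$ for all $S$ and $B$ simultaneously.*

As in [20], the subgroup may therefore be chosen after seeing the data. In particular, $1-\hat N(S,\{0\})/|S|$ is a lower confidence bound for the homogeneity of any reported subgroup.

Keeping only some constraints in (4) gives larger but explicit bounds. For example, let $p=1$ and $|D|\ge3$. Let $w_j$ be the $j$-th orthogonal polynomial, signed so that $\omega_j=\int w_jx^jd\mu>0$. If the first two triples are $(1,w_1,1)$ and $(2,w_2,1)$, then (2) and Markov's inequality give
$$\hat N([n],(-\infty,c])\le K+\inf_{\theta>c}\frac{\big[(M_2+\rho_2)/\omega_2-2(\theta M_1-|\theta|\rho_1)/\omega_1+n\theta^2\big]_+}{(\theta-c)^2}.$$

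## 3 Exact limits for a single treatment

### 3.1 The weak-effect regime

The next assumption is used only to study power.

**Assumption 1.** The triples $(g^i,T^i,Z^i)$ are independent copies of $(g,T,Z)\sim Q$, and $\tau^i=sT^i$, where $0<s=s_n\to0$. Both $g$ and $T$ have finite moments of all orders. Given $(T,Z)=(t,z)$, the baseline $g$ has a density $f_0(a\mid t,z)$ that is continuous at almost every $a$.

The dependence among $g$, $T$ and $Z$ is otherwise unrestricted. Write $W=(g,Z)$, and let $\nu_{a,z}$ be the law of $T$ given $W=(a,z)$.

For a finite-dimensional space $\Pi$ of polynomials containing the constants, and a finite measure $\nu$ with finite moments, define
$$U(\nu,B;\Pi)=\inf\Big\{\int P\,d\nu:\ P\in\Pi,\ P\ge\mathbb 1_B\text{ on }\mathbb R^p\Big\}. \tag{5}$$
For $p=1$, write $U_r(\nu,B)$ when $\Pi$ is the space of polynomials of degree at most $2r$, and set
$$u_r(a,z)=U_r(\nu_{a,z},B).$$

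Thus $u_0\equiv1$ whenever $B$ is nonempty. For $B=(-\infty,c]$, $U_r$ is the Chebyshev–Markov–Stieltjes upper bound. Its case $r=1$ is Cantelli's bound: if $\nu$ has mean $\theta>c$ and variance $\sigma^2$, then $U_1=\sigma^2/(\sigma^2+(\theta-c)^2)$.

### 3.2 The main result

For a Borel set $A\subseteq\mathbb R^{1+d}$, let $S_A=\{i:(Y^i,Z^i)\in A\}$.

**Theorem 2.** *Let $p=1$ and $k=|D|\le\infty$, and suppose Assumption 1 holds. Fix a closed set $B$ and an integer $r\ge0$.*

*(a) If $k\ge2r+1$ and $ns^{4r}\to\infty$, then for every Borel set $A$,*
$$\hat N(S_A,sB)\le\sum_{i\in S_A}u_r(Y^i,Z^i)+o_{\mathbb P}(n).$$

*(b) Suppose either that $ns^{4r+4}\to0$, or that $k\le2r+2$ and $n=O(s^{-\gamma})$ for some finite $\gamma$. Then every sequence of procedures valid for $sB$ satisfies, for all $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P\Big[\tilde N<\sum_{i\in\tilde S}u_r(Y^i,Z^i)-\varepsilon n\Big]\le\alpha.$$

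Both parts apply when $n\asymp s^{-\gamma}$, $\gamma$ is not a multiple of 4, and $r=\min\{\lfloor(k-1)/2\rfloor,\lfloor\gamma/4\rfloor\}$. The sum in (a), divided by $n$, converges to $\mathbb E[\mathbb 1_A(W)u_r(W)]$.

The MCRT does not use $Q$, $s$ or $r$. The competitor in (b) may be tailored to all three, and may select its subgroup using all the data. The value $u_r(Y^i,Z^i)$ can thus be read as the smallest local false discovery rate that a valid method can assign to individual $i$.

The converse rests on aliasing. If $x^j$ agrees on $D$ with a polynomial of lower degree, a change in the $j$-th moment of the effects can be offset by small changes in their lower moments given the baseline. The parity in the table arises because a polynomial majorant of $\mathbb 1_B$ has even degree.

### 3.3 The width of confidence bands

Define the Christoffel function
$$\lambda_r(c;\nu)=\inf\Big\{\int P^2d\nu:\ \deg P\le r,\ P(c)=1\Big\}.$$
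Let $F_n$ be the empirical distribution function of the $\tau^i$. By Theorem 1, with probability at least $1-\alpha$, the intervals
$$\Big[1-\tfrac1n\hat N([n],[sc,\infty)),\ \ \tfrac1n\hat N([n],(-\infty,sc])\Big] \tag{6}$$
contain both $F_n(sc-)$ and $F_n(sc)$ for all $c$.

**Corollary 1.** *Suppose both parts of Theorem 2 apply with the same $r$, and fix $c$. The width of (6) is at most $\mathbb E\lambda_r(c;\nu_W)+o_{\mathbb P}(1)$. Conversely, consider any interval that covers $F_n(sc-)$ and $F_n(sc)$ with probability at least $1-\alpha$ for every finite population. For each $\varepsilon>0$, its width is below $\mathbb E\lambda_r(c;\nu_W)-\varepsilon$ with probability at most $2\alpha+o(1)$.*

### 3.4 Individual discoveries

Fix $q\in(0,1)$ and consider the $n$ hypotheses $\tau^i\in sB$. A rejection set $\tilde S$ *controls the false discovery proportion* if $\mathbb P[N(\tilde S,sB)\le q|\tilde S|]\ge1-\alpha$ for every finite population. By Theorem 1, this holds for a largest set $\hat S$ satisfying $\hat N(\hat S,sB)\le q|\hat S|$. Define
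$$R_r(q)=\sup\big\{\mathbb P[W\in A]:\ \mathbb E[(u_r(W)-q)\mathbb 1_A(W)]\le0\big\}.$$

**Corollary 2.** *Suppose both parts of Theorem 2 apply with the same $r$, and $q\ne\operatorname{ess\,inf}u_r(W)$. Then $|\hat S|/n\ge R_r(q)-o_{\mathbb P}(1)$. Every rejection set that controls the false discovery proportion satisfies $\limsup\mathbb P[|\tilde S|/n>R_r(q)+\varepsilon]\le\alpha$ for all $\varepsilon>0$.*

### 3.5 Validity under concave responses

Linearity for every individual is a strong premise. It can be replaced by diminishing returns, a restriction in the tradition of [22].

Let $p=1$ and $3\le|D|<\infty$. Suppose $Y^i=y^i(X^i)$ for arbitrary concave functions $y^i$ on $D$. Let $\tau^i$ be the slope of the chord $\ell^i$ of $y^i$ between the smallest and largest doses. Modify the MCRT as follows.

- Test vectors of concave curves passing through the observed points, using $e_l^i=\int w(x)h_l(y^i(x),Z^i)\mu(dx)$.
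- Take $b=1$ and $\kappa=\pi_0\min_{x\in D}\mu(\{x\})$.
- Require $\max_D|y^i|\le Y_*:=\max_{i'}|Y^{i'}|$ for $i\in J$.
- Add the triple $(1,w_*,1)$, where $\max_D|w_*|=1$ and $\int w_*y^i\,d\mu$ is a fixed positive multiple of $\sum_{x\in D}(y^i-\ell^i)(x)$.

Define $\hat N$ using the chord slopes of the accepted curves.

**Theorem 3.** *The modified bounds have the simultaneous coverage of Theorem 1 for every population of concave curves. If the data follow (1) and Assumption 1, with $|D|\ge2r+1$ and $n^{1-\eta}s^{4r}\to\infty$ for some $\eta>0$, they also satisfy the conclusion of Theorem 2(a).*

Concave departures from linearity cannot cancel across individuals, so the data can verify linearity to the accuracy required.

## 4 Several treatments

Call a finite measure $\nu$ *non-degenerate* for $\Pi_{\le m}$ if $\int P\,d\nu>0$ for every nonzero, nonnegative $P\in\Pi_{\le m}$. Every law with a density is non-degenerate.

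**Theorem 4.** *Let $p,m\ge1$, let $B\subseteq\mathbb R^p$ be closed, and suppose Assumption 1 holds.*

*(a) Let $\bar u(z)=U(\mathrm{Law}(T\mid Z=z),B;\Pi_{\le m})$. If $ns^{2m}\to\infty$, then for every Borel set $A\subseteq\mathbb R^d$,*
$$\hat N(\{i:Z^i\in A\},sB)\le n\,\mathbb E[\mathbb 1_A(Z)\bar u(Z)]+o_{\mathbb P}(n).$$

*(b) Let $u(a,z)=U(\nu_{a,z},B;\Pi_{\le m})$. Suppose that, almost surely, either $\nu_W$ is non-degenerate or $u(W)=\nu_W(B)$. If $ns^{2m+2}\to0$, then the conclusion of Theorem 2(b) holds with $u$ in place of $u_r$.*

When both parts apply and $T$ is independent of $g$ given $Z$, we have $u=\bar u$ and the limit is exact.

**Corollary 3.** *Suppose Assumption 1 holds, and let $B$ be closed and nonempty.*

*(a) Suppose $D$ lies on the surface of an ellipsoid, as it does whenever $D\subseteq\{0,1\}^p$. If $n=O(s^{-\gamma})$ for some finite $\gamma$, then every procedure valid for $sB$ satisfies $\limsup\mathbb P[\tilde N<|\tilde S|-\varepsilon n]\le\alpha$ for all $\varepsilon>0$.*

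*(b) Suppose $D$ contains an interior point of its convex hull, $T$ is a measurable function of $Z$, and $ns^4\to\infty$. Then $\hat N(S,sB)\le N(S,sB)+o_{\mathbb P}(n)$ for $S=\{i:Z^i\in A\}$ and every Borel set $A$.*

## 5 Worked examples

**Latent responders.** Let $p=1$ and $B=\{0\}$. Suppose $T=C\theta(Z)$, where $\theta$ does not vanish and $C\in\{0,1\}$ is unmeasured. The polynomial $(1-t/\theta(z))^2$ shows that
$$u_1(W)=\mathbb P[C=0\mid W].$$
With three doses and $n\gg s^{-4}$, the lower confidence bound for the homogeneity of a subgroup $S_A$ therefore reaches its true value. With two doses and polynomial $n$, or with any number of doses and $n\ll s^{-4}$, no positive fraction of responders can be certified.

**Gaussian effects.** Let $T\sim\mathcal N(2,1)$ be independent of $W$, so that about 2.3% of the individuals do not benefit. The best possible upper bound on this share is $1$ for $r=0$, $1/5$ for $r=1$, and $2/19$ for $r=2$. The last value is attained in (5) by $(3v^2-4v-1)^2/361$, where $v=t-2$.

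## 6 Discussion

For a single treatment with weak effects, we have found the exact limits of inference on individual effects outside the critical sample sizes $n\asymp s^{-4r}$. The limits have a direct consequence for design. At polynomial sample sizes, no enlargement of a two-arm experiment can replace a third dose.

Several restrictions remain. The power results require the true responses to be linear, even where validity requires only concavity. The converse does not cover sample sizes that grow faster than every power of $1/s$. With several treatments, our bounds need not match if the effects depend on the baseline given the covariates. Finally, the constants in the MCRT are conservative, and we have not given an efficient algorithm for its exact inversion.

## References

[1] M. Sesia and T. Sun. "Individualized conditional independence testing under model-X with heterogeneous samples and interactions". Preprint (2022).

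[2] E. Candès, Y. Fan, L. Janson, and J. Lv. "Panning for gold: model-X knockoffs for high-dimensional controlled variable selection". *J. R. Stat. Soc. B* 80 (2018).

[3] D. Caughey, A. Dafoe, X. Li, and L. Miratrix. "Randomization inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects". arXiv:2101.09195.

[4] D. Kim, Y. Su, J. Bowers, and X. Li. "Randomization tests for distributions of individual treatment effects via combined rank statistics". arXiv:2605.08027.

[5] J. Du and X. Li. "Sharp design-based inference for quantiles of individual treatment effects". arXiv:2611.00607.

[6] G. D. Makarov. "Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed". *Theory Probab. Appl.* 26 (1982).

[7] Y. Fan and S. S. Park. "Sharp bounds on the distribution of treatment effects and their statistical inference". *Econometric Theory* 26 (2010).

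[8] B. Duan, L. Wasserman, and A. Ramdas. "Interactive identification of individuals with positive treatment effect while controlling false discoveries". *J. Causal Inference* 12 (2024).

[9] B. Côté and R. Wang. "Probability of worthwhile effect of monotone-response treatments". arXiv:2607.14414.

[10] R. Beran and P. Hall. "Estimating coefficient distributions in random coefficient regressions". *Ann. Stat.* 20 (1992).

[11] C. Gaillac and E. Gautier. "Nonparametric classes for identification in random coefficients models when regressors have limited variation". arXiv:2105.11720.

[12] P. Hermann and H. Holzmann. "Bounded support in linear random coefficient models: identification and variable selection". arXiv:2107.03245.

[13] S. Hoderlein and E. Mammen. "Identification of marginal effects in nonseparable models without monotonicity". *Econometrica* 75 (2007).

[14] Y. Wu and P. Yang. "Optimal estimation of Gaussian mixtures via denoised method of moments". *Ann. Stat.* 48 (2020).

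[15] A. S. Bandeira, J. Niles-Weed, and P. Rigollet. "Optimal rates of estimation for multi-reference alignment". *Math. Stat. Learn.* 2 (2020).

[16] B. F. Logan. "The uncertainty principle in reconstructing functions from projections". *Duke Math. J.* 42 (1975).

[17] N. I. Akhiezer. *The Classical Moment Problem*. Oliver & Boyd, 1965.

[18] K. Isii. "On sharpness of Tchebycheff-type inequalities". *Ann. Inst. Stat. Math.* 14 (1962).

[19] C. de Boor and A. Ron. "On multivariate polynomial interpolation". *Constr. Approx.* 6 (1990).

[20] J. J. Goeman and A. Solari. "Multiple testing for exploratory research". *Stat. Science* 26 (2011).

[21] E. Katsevich and A. Ramdas. "Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings". *Ann. Stat.* 48 (2020).

[22] C. F. Manski. "Monotone treatment response". *Econometrica* 65 (1997).

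## A1 Mathematical proofs

### A1.1 Finite-sample validity

*Proof of Theorem 1.* Let $R_i=\max_{x\in D}|g^i+\langle\tau^i,x\rangle|$, and relabel the individuals so that $R_1\ge\dots\ge R_n$. The set $J=\{i:i>K\}$ is not random.

The indicators $E_i=\mathbb 1\{|Y^i|\ge bR_i\}$ are independent, with means at least $\kappa$ by (3). Hence
$$\mathbb E e^{\kappa/2-E_i}\le e^{\kappa/2}\{1-\kappa(1-e^{-1})\}\le1.$$
We apply Ville's inequality to the resulting supermartingale, as in [21]. With probability at least $1-\alpha/2$,
$$\sum_{i\le i_0}E_i\ge\frac\kappa2(i_0-K)_+\qquad\text{for all }i_0\le n. \tag{A1}$$
Since the $R_i$ are nonincreasing, summation by parts gives, on this event and for every $j\ge1$,
$$\sum_{i\in J}R_i^{2j}\le\frac2\kappa\sum_iE_iR_i^{2j}\le\frac2{\kappa b^{2j}}\sum_i|Y^i|^{2j}.$$

Let $\psi_l^i$ be the $i$-th summand of $M_l$. It has mean $e_l^i(\boldsymbol\tau)$ and satisfies $|\psi^i_l|\le|Y^i|^j/\pi_0\le R_i^j/\pi_0$. Apply Chebyshev's inequality at level $\alpha/\{2l(l+1)\}$ and take a union bound. With probability at least $1-\alpha/2$, for all $l$,
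$$\Big|\sum_{i\in J}\big(\psi_l^i-e_l^i(\boldsymbol\tau)\big)\Big|\le\frac1{\pi_0}\Big(\frac{2l(l+1)}\alpha\sum_{i\in J}R_i^{2j}\Big)^{1/2}.$$
Finally, Cauchy–Schwarz gives $|\sum_{i\notin J}\psi_l^i|\le\pi_0^{-1}\sqrt K(\sum_i|Y^i|^{2j})^{1/2}$. The last three bounds imply (4) for $\boldsymbol\delta=\boldsymbol\tau$. ∎

### A1.2 Attaining the limits

Translation is continuous in $L^1(\mathbb R)$, and $g$ has a density given $(T,Z,X)$. The law of $(Y,Z)$ therefore converges to that of $W$ in total variation. By Chebyshev's inequality, for every bounded Borel function $\psi$,
$$\frac1n\sum_i\psi(Y^i,Z^i)\to\mathbb E\psi(W)\quad\text{in probability}. \tag{A2}$$
The bound $\hat N$ is defined by projecting a Borel set, so it is universally measurable. Upper bounds on it are trivial when $\hat{\mathcal C}$ is empty.

**Lemma A1.** *If the $l$-th triple is $(j,w,f)$ and $ns^{2j}\to\infty$, then $M_l/(ns^j)\to\mathbb E[f(W)P_w(T)]$ and $\rho_l/(ns^j)\to0$ in probability.*

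*Proof of Lemma A1.* Expand $h_l(g+s\langle T,x\rangle,Z)$ around $g$. The terms of degree less than $j$ in $x$ are orthogonal to $w$, so Taylor's formula gives
$$\frac{\mathbb EM_l}{ns^j}=\mathbb E\int w(x)\langle T,x\rangle^j\int_0^1j(1-v)^{j-1}f\big(g+vs\langle T,x\rangle,Z\big)\,dv\,\mu(dx).$$
This tends to $\mathbb E[f(W)P_w(T)]$ by dominated convergence. Since $\mathbb E|Y|^{2j}$ stays bounded, both $M_l-\mathbb EM_l$ and $\rho_l$ are $O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(ns^j)$. ∎

*Proof of Theorem 2(a).* The case $r=0$ is trivial, so let $r\ge1$.

**Step 1: a mean value formula.** For $1\le j\le2r\le k-1$, the orthogonal polynomial $w_j$ has $j$ simple zeros $\xi_1,\dots,\xi_j$ in the convex hull of $D$. For $H\in C^j$, subtracting its interpolating polynomial at these zeros gives
$$\int w_jH\,d\mu=\int H[\xi_1,\dots,\xi_j,x]\ w_j(x)\prod_{j'=1}^j(x-\xi_{j'})\,\mu(dx).$$
The measure multiplying the divided difference is nonnegative and has mass $\omega_j$. The integral thus equals $\omega_jH^{(j)}(\xi)/j!$ for some $\xi$ in the convex hull of $D$. Consequently, for the triple $(j,w_j,f)$,
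$$e_l^i(\boldsymbol\delta)=\omega_j(\delta^i)^jf(Y^i+\delta^iv_l^i,Z^i)\qquad\text{for some }|v_l^i|\le\operatorname{diam}D. \tag{A3}$$

**Step 2: compactness.** Choose continuous functions $\phi_1,\phi_2,\ldots$ with values in $[0,1]$ such that $\mathbb E|\phi_L-\mathbb 1_A|(W)\to0$ as $L\to\infty$. Realize all sample sizes on one probability space. Every subsequence has a further subsequence along which the following countably many limits hold almost surely: those of Lemma A1 with $j\le2r$, and (A2) for each $f\in\mathcal F$ and each $|\phi_L-\mathbb 1_A|$. Fix an outcome for which they hold. It suffices to show that
$$\limsup\hat N(S_A,sB)/n\le\mathbb E[\mathbb 1_Au_r(W)].$$

Pass to a subsequence attaining the limit superior. For each $n$, take a maximizing $\boldsymbol\delta\in\hat{\mathcal C}$ and its set $J$. Put $t^i=\delta^i/s$, and let $Q_n$ assign mass $1/n$ to each point $(Y^i,Z^i,t^i)$ with $i\in J$. By (4), (A3) and Lemma A1,
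$$\frac1n\sum_{i\in J}(t^i)^jf(Y^i+st^iv^i_l,Z^i)\to\mathbb E[T^jf(W)],\qquad 1\le j\le2r,\ f\in\mathcal F. \tag{A4}$$
Taking $f=1$ and $j=2r$ shows that $\int t^{2r}dQ_n$ is bounded. The $(y,z)$-marginal of $Q_n$ converges weakly to the law of $W$. Hence, along a further subsequence, $Q_n$ converges weakly to a probability measure $Q'$ with that marginal. Let $\nu'_{a,z}$ be its conditional laws.

**Step 3: conditional moments.** Let $f\in\mathcal F\cap C_0(\mathbb R^{1+d})$, so that $f$ is uniformly continuous.

For $j<2r$, the function $|t|^j$ is uniformly integrable under $Q_n$, and the shifts $st^iv_l^i$ vanish uniformly on bounded sets of $t$. The left side of (A4) therefore tends to $\int t^jf\,dQ'$.

For $j=2r$, every summand is nonnegative. Insert a continuous, compactly supported cutoff in $t$, pass to the limit, and then let the cutoff increase to 1. This gives $\int t^{2r}f\,dQ'\le\mathbb E[T^{2r}f(W)]$.

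By the density of these functions $f$, almost surely,
$$\int t^jd\nu'_W=\int t^jd\nu_W\quad(j<2r),\qquad\int t^{2r}d\nu'_W\le\int t^{2r}d\nu_W.$$
A polynomial $P\ge\mathbb 1_B$ of degree at most $2r$ has a nonnegative coefficient of $t^{2r}$. Thus $\nu'_W(B)\le\int P\,d\nu'_W\le\int P\,d\nu_W$, and so $\nu'_W(B)\le u_r(W)$.

**Step 4: counting.** For every $L$,
$$\frac{\hat N(S_A,sB)}n\le\frac Kn+\int\phi_L(y,z)\mathbb 1_B(t)\,dQ_n+\frac1n\sum_i|\phi_L-\mathbb 1_A|(Y^i,Z^i).$$
The integrand is bounded and upper semicontinuous because $B$ is closed. By the portmanteau theorem and Step 3, the limit superior is at most $\mathbb E[\mathbb 1_Au_r(W)]+2\,\mathbb E|\phi_L-\mathbb 1_A|(W)$. Let $L\to\infty$. The stated form of the result follows from (A2). ∎

*Proof of Theorem 3.* With the new $b$ and $\kappa$, (3) holds for every function on $D$. The proof of Theorem 1 uses neither linearity beyond (3) nor the orthogonality of the weights, so it applies with $R_i=\max_D|y^i|$. If $n>K$, then (A1) gives some $i\le K+1$ with $E_i=1$. Hence $R_{K+1}\le Y_*$, which is the added requirement. This proves coverage.

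For power, we may assume $r\ge1$. For an accepted vector of curves, let $\zeta^i=\max_D(y^i-\ell^i)$, and note that $y^i-\ell^i\ge0$ by concavity. The true responses are linear, so the statistic for $(1,w_*,1)$ has mean zero. That statistic and its radius are both $O_{\mathbb P}(\sqrt n)$. Therefore $\sum_{i\in J}\zeta^i=O_{\mathbb P}(\sqrt n)$, uniformly over the accepted vectors.

Replace each $y^i$ by the line through $(X^i,Y^i)$ with the same chord slope. For $i\in J$, this line is within $\zeta^i\le2Y_*$ of $y^i$ on $D$. Hence $\sum_{i\in J}e_l^i$ changes by at most
$$j(3Y_*)^{j-1}\sum_{i\in J}\zeta^i.$$
All moments are finite, so $Y_*=O_{\mathbb P}(n^\epsilon)$ for every $\epsilon>0$. For $j\le2r$, we have $ns^j\gg n^{(1+\eta)/2}$, so the change is $o_{\mathbb P}(ns^j)$.

The chord slopes thus satisfy (4), for the original triples with $j\le2r$, with radii that are $o_{\mathbb P}(ns^j)$. This is the only property of the radii used in the proof of Theorem 2(a). ∎

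*Proof of Theorem 4(a).* Take a countable dense subset of the majorants in (5), including the constant 1, and fix $\varepsilon>0$. By dominated convergence, there are finitely many majorants $P_1,\dots,P_L$ and a Borel partition $A_1,\dots,A_L$ of $A$ such that
$$\sum_\iota\mathbb E[\mathbb 1_{A_\iota}(Z)P_\iota(T)]\le\mathbb E[\mathbb 1_A\bar u(Z)]+\varepsilon.$$
Choose functions $f_\iota(z)$ in $\mathcal F$ so close to $\mathbb 1_{A_\iota}$ in $L^2$ that
$$\sum_\iota\mathbb E\big[|f_\iota-\mathbb 1_{A_\iota}|(Z)\,\{1+P_\iota(T)\}\big]\le\varepsilon.$$
Pointwise,
$$\mathbb 1_A(z)\mathbb 1_B(t)\le\sum_\iota f_\iota(z)P_\iota(t)+\sum_\iota|f_\iota-\mathbb 1_{A_\iota}|(z).$$

When $f$ depends only on $z$, (2) gives $e_l^i(\boldsymbol\delta)=s^jf(Z^i)P_w(\delta^i/s)$. By (4) and Lemma A1, with the law of large numbers for the constant term,
$$\frac1n\sum_{i\in J}f_\iota(Z^i)P_\iota(\delta^i/s)=\mathbb E[f_\iota(Z)P_\iota(T)]+o_{\mathbb P}(1),$$
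uniformly over $\hat{\mathcal C}$. Summing the pointwise inequality over $J$ gives $\hat N/n\le\mathbb E[\mathbb 1_A\bar u(Z)]+2\varepsilon+o_{\mathbb P}(1)$. ∎

### A1.3 Impossibility results

Write $\Pi=\Pi_{\le m}$ and $U(\nu)=U(\nu,B;\Pi)$. Let $|\nu|$ denote total mass, and let $\Lambda$ be Lebesgue measure on $[0,1]^p$. Both $U(\nu)$ and non-degeneracy depend only on the linear functional $\mathfrak m(P)=\int P\,d\nu$ on $\Pi$, and we apply the same terms to such functionals.

We use two lemmas, which are proved below. The first supplies a least favorable law for the effects. The second conceals its substitution for the true law.

**Lemma A2.** *The non-degenerate functionals form an open set. On this set, $U$ is continuous and equals the supremum of $\nu(B)$ over the finitely supported measures $\nu$ representing the functional.*

*Moreover, let $\eta>0$. Each non-degenerate $\mathfrak m_0$ has a neighborhood on which there is an affine map $\mathfrak m\mapsto\nu'_{\mathfrak m}$ with the following properties, for some fixed $L$. The measure $\nu'_{\mathfrak m}$ represents $\mathfrak m$, has mass at most $L$, is supported in $\{|t|\le L\}$, and satisfies*
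$$\nu'_{\mathfrak m}\ge\Lambda/L,\qquad\nu'_{\mathfrak m}(B)\ge U(\mathfrak m)-\eta\,\mathfrak m(1).$$

**Lemma A3.** *Let $I$ be a bounded open interval, let $\chi\in C_c^\infty(I)$ take values in $[0,1]$, and put $\varphi=\chi^{m+1}$. Let $\nu$ and $\nu'$ be measures of mass at most $L$, supported in $\{|t|\le L\}$, that agree on $\Pi$. Suppose $\nu'\ge\Lambda/L$. For small $s$, there is a nonnegative measure $\Gamma$ on $I\times\mathbb R^p$, depending measurably on $(\nu,\nu')$, such that:*

*(i) $\|\Gamma-\varphi(a)\,da\,\nu'(dt)\|_{\mathrm{TV}}\le Cs$.*

*(ii) For every $x\in D$, the images of $\Gamma$ and of $\varphi(a)\,da\,\nu(dt)$ under $(a,t)\mapsto a+s\langle t,x\rangle$ have densities that differ by at most $Cs^{m+1}$ and vanish outside a compact interval $I'\subset I$.*

*The constant $C$, the interval $I'$ and the range of $s$ depend only on $(L,I,\chi,m,\mu)$.*

*Proof of Theorem 4(b).* Fix $\eta>0$. We construct a population law that gives almost the same data, but under which the conditional probability of $T\in B$ is nearly $u$.

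**Step 1: local product components.** Let $Q_Z$ be the law of $Z$, and put
$$Q_{a,z}(dt)=f_0(a\mid t,z)\,Q(dt\mid z).$$
Then $Q=da\,Q_Z(dz)\,Q_{a,z}(dt)$ and $U(Q_{a,z})=|Q_{a,z}|\,u(a,z)$. For an open dyadic interval $I$ of length $2^{-H}$, define
$$\underline Q_{I,z}(dt)=\mathbb 1\{|t|\le H\}\,\operatorname*{ess\,inf}_{a\in I}f_0(a\mid t,z)\,Q(dt\mid z).$$
By Assumption 1 and Fubini's theorem, for almost every $(a,z)$, these measures increase to $Q_{a,z}$ as $H\to\infty$ with $I\ni a$.

Let $G$ be the set of $(a,z)$ where $Q_{a,z}$ is non-degenerate. Almost everywhere on $G$, Lemma A2 shows that $\underline Q_{I,z}$ is eventually non-degenerate and that $U(\underline Q_{I,z})$ increases to $U(Q_{a,z})$. Almost everywhere off $G$, the smaller measure $\underline Q_{I,z}$ is also degenerate.

Countably many of the neighborhoods in Lemma A2 cover all non-degenerate functionals. Since $U(Q_{a,z})\le|Q_{a,z}|$, dominated convergence lets us choose, in turn, $H$, finitely many intervals $I$, finitely many of those neighborhoods, and functions $\varphi_I$ as in Lemma A3, so that
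$$\int_G\Big[U(Q_{a,z})-\sum_I\varphi_I(a)\mathbb 1_{E_I}(z)\,U(\underline Q_{I,z})\Big]da\,Q_Z(dz)\le\eta. \tag{A5}$$
Here $E_I$ is the set of $z$ for which the functional of $\underline Q_{I,z}$ lies in a chosen neighborhood. The integrand is nonnegative.

For $z\in E_I$, let $\nu'_{I,z}$ be the measure given by Lemma A2 for the first such neighborhood. It is measurable in $z$. The pairs $(\underline Q_{I,z},\nu'_{I,z})$ satisfy the hypotheses of Lemma A3 with a common $L$. Let $\Gamma_{I,z}$ be the resulting measures.

**Step 2: an indistinguishable population.** Define
$$\tilde Q_s=Q+\sum_I\mathbb 1_{E_I}(z)\big[\Gamma_{I,z}(da,dt)-\varphi_I(a)\,da\,\underline Q_{I,z}(dt)\big]Q_Z(dz).$$
This measure is nonnegative, because the intervals are disjoint and $\underline Q_{I,z}\le Q_{a,z}$ for almost every $(a,z)$ with $a\in I$.

Compare the measures of $(Y,X,Z)$ induced by $\tilde Q_s$ and $Q$, using densities with respect to $dy\,\pi(x\mid z)\mu(dx)\,Q_Z(dz)$. By Lemma A3(ii), these densities differ by $O(s^{m+1})$ uniformly. They differ only where $y\in I'$ and $z\in E_I$ for some $I$. At such points and for small $s$, the original density is almost everywhere at least $|\underline Q_{I,z}|=|\nu'_{I,z}|\ge1/L$, because $Q$ dominates $\mathbb 1_I(a)\,da\,\underline Q_{I,z}(dt)\,Q_Z(dz)$.

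The ratio of the densities is therefore $1+O(s^{m+1})$ uniformly. This remains true after normalizing $\tilde Q_s$ to a probability measure $Q'_s$. The chi-squared divergence for one observation is thus $O(s^{2m+2})=o(1/n)$. It follows that the laws of the observed data under $Q^n$ and $(Q'_s)^n$ are $o(1)$ apart in total variation.

**Step 3: posterior probabilities.** By Lemma A3(i), $Q'_s$ converges in total variation to $Q'_0=da\,Q_Z(dz)\,Q'_{a,z}(dt)$, where
$$Q'_{a,z}=Q_{a,z}+\sum_I\varphi_I(a)\mathbb 1_{E_I}(z)\big(\nu'_{I,z}-\underline Q_{I,z}\big).$$
Since $|Q'_{a,z}|=|Q_{a,z}|$, the law of $W$ is the same under $Q'_0$ and $Q$. Let $v(a,z)=Q'_{a,z}(B)/|Q_{a,z}|$, with $0/0=0$.

Off $G$ nothing has been modified, so $v=u$ there almost surely, by hypothesis. On $G$, Lemma A2 gives
$$Q'_{a,z}(B)\ge\sum_I\varphi_I(a)\mathbb 1_{E_I}(z)\,U(\underline Q_{I,z})-\eta|Q_{a,z}|.$$
Together with (A5), this yields $\mathbb E(u-v)_+(W)\le2\eta$.

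Under $Q'_0$, the baseline has a density given $(T,Z)$. By continuity of translation in $L^1$, the law of $(X,Y,Z,T)$ under $Q'_s$ converges in total variation to that of $(X,g,Z,T)$ under $Q'_0$. Let $v_s(X,Y,Z)$ be the probability of $T\in B$ given $(X,Y,Z)$ under $Q'_s$. Then $\mathbb E_{Q'_s}|v_s-v(Y,Z)|$ is bounded by a constant times the total variation distance between those joint laws. Hence
$$\limsup\mathbb E_{Q'_s}\big(u(Y,Z)-v_s(X,Y,Z)\big)_+\le2\eta.$$

**Step 4: conclusion.** Draw the population from $(Q'_s)^n$. Given the observed data and the procedure's own randomness, $\tilde S$ is fixed and the indicators $\mathbb 1\{T^i\in B\}$ are independent with means $v_s(X^i,Y^i,Z^i)$. By Chebyshev's inequality, with probability tending to one,
$$N(\tilde S,sB)\ge\sum_{i\in\tilde S}v_s(X^i,Y^i,Z^i)-\eta n\ge\sum_{i\in\tilde S}u(Y^i,Z^i)-4\eta n.$$
Validity holds conditionally on the population. Therefore the event
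$$\Big\{\tilde N<\sum_{i\in\tilde S}u(Y^i,Z^i)-4\eta n\Big\}$$
has probability at most $\alpha+o(1)$ under $(Q'_s)^n$. It depends only on the observed data and the independent randomness, so Step 2 gives the same bound under $Q^n$. Take $\eta=\varepsilon/4$. ∎

*Proof of Lemma A2.* The duality is classical [18], and we include the argument. Let $\mathcal K$ be the convex cone of functionals represented by finitely supported nonnegative measures. Its closure consists of the functionals that are nonnegative on all nonnegative $P\in\Pi$. By compactness of the unit sphere of $\Pi$, the non-degenerate functionals form an open subset of this closure. Since $\mathcal K$ is convex, they lie in its interior.

For $\mathfrak m\in\mathcal K$, let $V(\mathfrak m)$ be the supremum in the statement. The function $V$ is concave and positively homogeneous, and $0\le V(\mathfrak m)\le U(\mathfrak m)\le\mathfrak m(1)$. At an interior point $\mathfrak m_0$ it has a supergradient $P\in\Pi$. By homogeneity, $V(\mathfrak m)\le\mathfrak m(P)$ on $\mathcal K$, with equality at $\mathfrak m_0$. Applying this to point masses gives $P\ge\mathbb 1_B$, so $U(\mathfrak m_0)\le V(\mathfrak m_0)$. Thus $U=V$ on the interior, where concavity implies continuity.

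Now let $\mathfrak m_0$ be non-degenerate. For small $\epsilon>0$, the functional $\mathfrak m_0-2\epsilon\Lambda$ is also non-degenerate. By continuity of $U$, we can take $\epsilon$ so small that it has a finitely supported representing measure $\nu_1$ with
$$\nu_1(B)>U(\mathfrak m_0)-\eta\,\mathfrak m_0(1).$$
Let $\beta_{\mathfrak m}\in\Pi$ represent $\mathfrak m-\mathfrak m_0$ in the inner product of $L^2(\Lambda)$, and set $\nu'_{\mathfrak m}=\nu_1+(2\epsilon+\beta_{\mathfrak m})\Lambda$. For $\mathfrak m$ near $\mathfrak m_0$, we have $|\beta_{\mathfrak m}|\le\epsilon$ on the cube and $\nu_1(B)\ge U(\mathfrak m)-\eta\,\mathfrak m(1)$. All the stated properties follow. ∎

*Proof of Lemma A3.* For $1\le l\le m$, consider the polynomial
$$\Delta_l(x)=\int\langle t,x\rangle^l\,(\nu-\nu')(dt).$$
For $w\in\mathcal W_l$, we have $\int w\Delta_l\,d\mu=\int P_w\,d(\nu-\nu')=0$. Therefore $\Delta_l$ agrees on $D$ with a polynomial of degree less than $l$. Write that polynomial as $\sum_{j<l}\Delta_{l,j}$, with $\Delta_{l,j}$ homogeneous of degree $j$, using a fixed linear choice of representative.

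For $1\le i\le m$, let $\beta_i$ be the polynomial of degree at most $m-i$ such that
$$\frac1{j!}\int\langle t,x\rangle^j\beta_i(t)\,\Lambda(dt)=\frac{\Delta_{i+j,j}(x)}{(i+j)!}\qquad(0\le j\le m-i,\ x\in\mathbb R^p).$$
These equations prescribe the moments of $\beta_i\Lambda$ up to degree $m-i$, so they have a unique solution. It is linear in the moments of $\nu-\nu'$, and so is uniformly bounded on the cube. Define
$$\Gamma=\varphi(a)\,da\,\nu'(dt)+\Big[\sum_{i=1}^m(-s)^i\varphi^{(i)}(a)\beta_i(t)+C_0s^{m+1}\mathbb 1_{\operatorname{supp}\chi}(a)\Big]da\,\Lambda(dt).$$

We have $|\varphi^{(i)}|\le C\chi^{m+1-i}$. Young's inequality then gives, on the cube,
$$s^i|\varphi^{(i)}\beta_i|\le\frac{\varphi}{mL}+C's^{m+1}.$$
Since $\nu'\ge\Lambda/L$, the choice $C_0=mC'$ makes $\Gamma$ nonnegative. Part (i) and the support claim are immediate.

By Taylor's formula, the image of $\Gamma$ has density at $y$ equal to
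$$\sum_{l=0}^m(-s)^l\varphi^{(l)}(y)\Big[\frac1{l!}\int\langle t,x\rangle^ld\nu'+\sum_{i=1}^l\frac1{(l-i)!}\int\langle t,x\rangle^{l-i}\beta_i\,d\Lambda\Big]+O(s^{m+1}),$$
uniformly in $y$ and $x\in D$. For $l\ge1$, the inner sum equals $\Delta_l(x)/l!$, so the bracket equals $\int\langle t,x\rangle^ld\nu/l!$. The same holds for $l=0$, since $|\nu|=|\nu'|$. The display is therefore the Taylor expansion of $\int\varphi(y-s\langle t,x\rangle)\,\nu(dt)$, up to $O(s^{m+1})$. This proves (ii). ∎

*Proof of Theorem 2(b).* In the first case, take $m=2r+1$. In the second, take any $m\ge1$ with $2m+2>\gamma$. In both cases $ns^{2m+2}\to0$, and $\Pi_{\le m}$ consists of the polynomials of degree at most $\min(m,k-1)\le2r+1$. Let $r'=\lfloor\min(m,k-1)/2\rfloor\le r$. Nonnegative polynomials have even degree, so the function $u$ in Theorem 4(b) equals $u_{r'}\ge u_r$.

It remains to check the hypothesis of that theorem. A nonzero nonnegative polynomial in $\Pi_{\le m}$ has at most $r'$ distinct real zeros. Hence a law $\nu$ with more than $r'$ support points is non-degenerate.

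Otherwise, let $t_1,\dots,t_L$ be the support of $\nu$, with $L\le r'$. Let $P_0$, of degree less than $L$, interpolate $\mathbb 1_B+\epsilon$ at these points. Since $B$ is closed, $P_0\ge\mathbb 1_B$ near each of them. Thus $P_0+C\prod_j(t-t_j)^2\ge\mathbb 1_B$ everywhere for large $C$. This polynomial has integral $\nu(B)+\epsilon$, and therefore
$$U_{r'}(\nu,B)=\nu(B)\quad\text{whenever }\nu\text{ has at most }r'\text{ support points}. \tag{A6}$$
Theorem 4(b) now applies. ∎

### A1.4 Consequences

*Proof of Corollary 1.* Apply Theorem 2 to the two half-lines, with a union bound for the converse. It remains to show that, for a probability measure $\nu$ with finite moments,
$$U_r(\nu,(-\infty,c])+U_r(\nu,[c,\infty))-1=\lambda_r(c;\nu).$$

If $P_1$ and $P_2$ majorize the two indicators, then $P_1+P_2-1$ is nonnegative and is at least 1 at $c$. It is a sum of two squares of polynomials of degree at most $r$, so its integral is at least $\lambda_r(c;\nu)$.

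For the reverse inequality, first suppose $\nu$ has more than $r$ support points. The Chebyshev–Markov–Stieltjes inequalities [17, Chapter 2, §5] state that any two measures $\nu_1,\nu_2$ sharing the moments of $\nu$ up to order $2r$ satisfy
$$\nu_1((-\infty,c])-\nu_2((-\infty,c))\le\lambda_r(c;\nu).$$
The duality in Lemma A2 then gives the claim. If $\nu$ has at most $r$ support points, the left side equals $\nu(\{c\})$ by (A6), and this is at most $\lambda_r(c;\nu)$. ∎

*Proof of Corollary 2.* Let $F^{-1}$ be the quantile function of $u_r(W)$, and set $\Phi(x)=\int_0^x(F^{-1}(v)-q)\,dv$. Since $W$ has no atoms, $\Phi(x)$ is the minimum of $\mathbb E[(u_r(W)-q)\mathbb 1_A(W)]$ over sets $A$ of probability $x$. The function $\Phi$ is convex, and $R:=R_r(q)=\max\{x\in[0,1]:\Phi(x)\le0\}$.

If $q<\operatorname{ess\,inf}u_r(W)$, then $R=0$ and the first claim is trivial. Otherwise $\Phi<0$ on $(0,R)$. For $x\in(0,R)$, take a minimizing set $A$. By Theorem 2(a), $\hat N(S_A,sB)\le q|S_A|$ with probability tending to one. Hence $|\hat S|/n\ge x-o_{\mathbb P}(1)$.

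For the converse, we may assume $R+\varepsilon<1$. The function $\Phi$ is positive and increasing on $(R,1]$. By (A2), the empirical law of the values $u_r(Y^i,Z^i)$ converges to that of $u_r(W)$. Thus, uniformly over sets $S$ with $|S|>(R+\varepsilon)n$,
$$\sum_{i\in S}\big(u_r(Y^i,Z^i)-q\big)\ge n\Phi(R+\varepsilon)-o_{\mathbb P}(n).$$
Apply Theorem 2(b) with $\tilde N=q|\tilde S|$ and tolerance $\Phi(R+\varepsilon)/2$. ∎

*Proof of Corollary 3.* (a) There is a positive definite matrix $\Sigma$ such that $x^\top\Sigma x$ agrees on $D$ with an affine function. For $w\in\mathcal W_j$ with $j\ge2$, orthogonality gives
$$\operatorname{tr}\big(\Sigma\nabla^2P_w(t)\big)=j(j-1)\int w(x)\,x^\top\Sigma x\,\langle t,x\rangle^{j-2}\mu(dx)=0.$$
Every element of $\Pi_{\le m}$ is therefore harmonic after a linear change of coordinates. By Liouville's theorem, the nonnegative ones are constant. Hence every law is non-degenerate and $u\equiv1$. Apply Theorem 4(b) with $2m+2>\gamma$.

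(b) We claim that $\Pi_2$ contains a positive definite quadratic form. If it did not, separation would give a nonzero positive semidefinite $\Sigma$ with $\int w(x)\,x^\top\Sigma x\,d\mu=0$ for all $w\in\mathcal W_2$. Then $x^\top\Sigma x-\ell(x)$ would vanish on $D$ for some affine $\ell$. This convex function would be nonpositive on the convex hull of $D$ and zero at an interior point. That forces $\Sigma=0$, a contradiction.

Let $P\in\Pi_2$ be positive definite. If $\theta\notin B$, a large multiple of $P(t-\theta)$ belongs to $\Pi_{\le2}$, majorizes $\mathbb 1_B$, and vanishes at $\theta$. For $T=\theta(Z)$, it follows that $\bar u(z)=\mathbb 1_B(\theta(z))$. Theorem 4(a) with $m=2$ and the law of large numbers complete the proof. ∎
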